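# Fully Adaptive Manpower Planning: An Additive Approximation Scheme for Pipelines with Bounded Intake

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jaillet, Loke and Sim (2022) showed that a manpower plan fixed in advance can be optimized against many Aumann–Serrano risk targets by conic programming. We study the problem in which hires, promotions and dismissals are integral and may depend on all past resignations. We assume that resignations are independent, intake is bounded, and each target is linear in one period's stocks and decisions, with coefficients in $[-1,1]$. We give a randomized polynomial-time approximation scheme with additive error $\varepsilon N$ on the targets. Here $N$ bounds the number of employees and potential recruits in a window as long as the longest stay in a grade. The horizon, the number $J$ of targets and the risk level are part of the input, and every employee may have different data. The scheme splits the workforce at random into teams of expected size $O(\varepsilon^{-4}\log J)$ per window and manages each team separately. The proof shows that the relay functions of pipeline invariance keep the Rademacher complexity of a dual problem from accumulating over time. We also show that teams of logarithmic size are necessary and that, under the exponential time hypothesis, the exponent of the running time must grow polynomially in $1/\varepsilon$.

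## 1. Introduction

An organization that loses more engineers than expected will hire more of them, delay some promotions, or shift its budget. Each response affects later targets, because today's recruits become tomorrow's payroll and resignation risks. Choosing these responses well is a dynamic program whose state records the whole workforce.

Jaillet, Loke and Sim (2022), henceforth JLS, avoid this state space by fixing intakes and retention fractions at the outset. Their principle of *pipeline invariance* then turns the minimization of the Aumann and Serrano (2008) risk index into a conic program, once integrality is relaxed. This leaves open whether pipeline structure also makes the dynamic program tractable. We show that it does, up to an arbitrarily small error per position.

### Planning with Feedback

Suppose that each of $H$ employees stays with probability $1/2$, that dismissals are forbidden, and that next year's headcount must be both at least and at most $H$. Replacing the leavers meets these targets with certainty. No fixed intake meets them at any finite risk level.

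With many targets the correct response is much less obvious. Nor does a law of large numbers remove the need for one. A risk level that stays bounded as the organization grows must protect against large deviations in attrition, and different targets are threatened by different deviations. A good policy has to recognize which deviation is under way.

### Literature Review

The control of grade structures under random attrition goes back at least to Bartholomew (1977). Structural results for adaptive hiring include those of Gans and Zhou (2002) and Chen et al. (2026), who minimize expected cost. Segev (2022) gives a quasi-polynomial approximation scheme for the expected reward from serving customers who depart at random.

A workforce is also a weakly coupled Markov decision process. For expected rewards, relaxations are well developed (Adelman and Mersereau 2008), and asymptotic optimality is known for fully heterogeneous populations (Zhang et al. 2025). Those relaxations describe mean flows, so they cannot distinguish the two policies in our example. Dupuis et al. (2018) study the large-population limit of a risk-sensitive control problem with one exponential objective. At risk level zero our problem becomes multistage robust optimization with binary recourse, for which decision rules and dual bounds are available (Daryalal et al. 2023). We know of no earlier approximation scheme for the fully adaptive JLS problem.

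Several of our ingredients come from elsewhere. Random partitioning with proportional resource shares is the method of Narayanan et al. (2021) for static allocation. Applying the contraction principle (Ledoux and Talagrand 1991, Meir and Zhang 2003) layer by layer is familiar from neural networks (Golowich et al. 2018). Lemma 3 adapts the mean-field bounds of nonlinear large deviations (Chatterjee and Dembo 2016, Eldan 2018), most closely that of Augeri (2019). The repeated convexification in our dual resembles the splitting of beliefs in Aumann and Maschler (1995).

### Contributions

Under the assumptions of Section 2, we prove the following.

1. The fully adaptive integer problem has a randomized polynomial-time approximation scheme with additive error $\varepsilon N$ (Theorem 1).
2. A dual built from the relay functions gives its value to within $46N^{3/4}(\log J)^{1/4}$ at every risk level (Theorem 3). The horizon enters only through $\log J$.
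3. Separately managed teams of expected size $n$ per window lose $O((\log J/n)^{1/4})$ per position at any fixed risk level (Theorem 4).
4. The logarithmic team size, the additive tolerance and the dependence of the exponent on $\varepsilon$ are all necessary, the last two under standard complexity assumptions (Section 4).

The constants are large. These are results about complexity and decentralization, and we make no claim about performance on data.

### Notation

We write $[T]=\{1,\dots,T\}$ and $s_+=\max\{s,0\}$. The norm $\|\cdot\|$ is the $\ell_1$ norm, and $\odot$ is the coordinatewise product. The certainty equivalent is
$$C_k[z]=k\log\mathbb E\,e^{z/k}\quad(k>0),\qquad C_0[z]=\operatorname{ess\,sup}z .$$
It is monotone, convex and additive over independent variables. It is nonincreasing in $k$, is at least $\mathbb E z$, and has the tower property $C_k[z]=C_k[C_k[z\mid\mathcal F]]$.

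A *contraction* is a map that applies to each coordinate a 1-Lipschitz function vanishing at zero.

## 2. Adaptive Manpower Planning under Uncertainty

A *slot* represents one incumbent or one potential newcomer to a grade. Let $\mathcal I$ be a finite set of slots. Each slot is *open* during an interval of at most $M$ periods in $[T]$, and $O_t$ is the set of slots open in period $t$. The *width* $N$ is the largest number of slots that are open at some point in a window of at most $M$ consecutive periods.

**Assumption 1.** *The retention variables $B_i^t\sim\mathrm{Bernoulli}(q_i^t)$ are independent, and $q_i^t=1$ for $i\notin O_t$.*

### Decisions

The state $x^t\in\{0,1\}^{\mathcal I}$ marks the slots that are occupied or have not yet been offered, with $x^1=\mathbf 1$. For real vectors, write $y\preceq_t x$ if $0\le y\le x$ and $y_i=x_i$ outside $O_t$. In period $t$ the planner chooses a binary $y^t\preceq_t x^t$, after which
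$$x^{t+1}=y^t\odot B^t .$$
Keeping a newly offered slot means filling it. A *policy* may randomize and may use the entire history.

### Targets

Each period has a set $\mathcal J_t$ of targets. Target $j\in\mathcal J_t$ sets a ceiling $g_j$ on
$$z_j=a_j\cdot y^t+b_j\cdot(x^t-y^t),$$
where $a_j,b_j\in[-1,1]^{\mathcal I}$ vanish outside $O_t$. Let $J$ be the total number of targets. By adding redundant targets, we may assume that each $\mathcal J_t$ is nonempty and that $J\ge\max\{T,3\}$.

This covers the JLS organization once each intake has a finite limit. Give each incumbent a slot, and give each grade and period as many slots as its intake limit. Let $q_i^t$ be the retention probability for the slot's grade and current time-in-grade, with $q_i^t=1$ in the period of appointment. As in JLS, a promotion removes an employee from one pipeline and fills a slot in the next grade.

Headcount, budget, productivity and span of control are linear in the stock, so they have $a_j=b_j$. The dismissal threshold for a grade has $b_{ji}=1$ on its members and $a_{ji}=-1$ on the slots being offered in the next grade. Dividing all targets and the risk level by the largest absolute coefficient gives our normalization. With $H$ incumbents and at most $U$ new slots per period, $N\le H+U\min\{T,2M\}$.

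### Decision Criterion

The *shortfall* of a policy at level $k$ is $\max_j(C_k[z_j]-g_j)$. Let $\mathrm{OPT}_k$ be its infimum over all policies. The adaptive version of the JLS risk level is
$$k^*=\inf\{k\ge0:\text{some policy has shortfall at most }0\text{ at level }k\}.$$
The input consists of rational data, with the slots listed individually.

**Theorem 1 (Approximation Scheme).** *Given an instance, a level $k\ge0$ and $\varepsilon\in(0,1)$, a randomized algorithm finds, with probability at least $3/4$, a policy with*
$$\max_j\,(C_k[z_j]-g_j)\le \mathrm{OPT}_k+\varepsilon N .$$
*Its expected running time is $J^{O(\varepsilon^{-4})}$ times a polynomial in the input length.*

**Corollary 1.** *Suppose that $k^*<\infty$, and let $\Delta>0$ be part of the input. With the same form of time bound and probability at least $3/4$, one can find a level $\hat k\le k^*+\Delta$ and a policy with $C_{\hat k}[z_j]\le g_j+\varepsilon N$ for all $j$.*

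Both results are proved in Section 3.1.

## 3. Tractability through Pipeline Contraction

### Certificates

Define the relay map $\rho_t$ coordinatewise by $\rho_{t,i}(\alpha)=C_k[\alpha B_i^t]$. For $k>0$ this equals $k\log(1-q_i^t+q_i^te^{\alpha/k})$. Pipeline invariance is the identity
$$C_k[v\cdot(y\odot B^t)]=\rho_t(v)\cdot y\qquad\text{for binary }y. \tag{1}$$
Each $\rho_{t,i}$ is convex and nondecreasing, and $\rho_t$ is a contraction. Let $\sigma_t$ be the contraction that replaces $v_i$ by $\min\{v_i,0\}$ for $i\in O_t$ and leaves the other coordinates unchanged.

Let $e_j$ be the $j$th unit vector of $\mathbb R^J$. Starting from $K_{T+1}=\emptyset$, define the compact sets
$$
\begin{aligned}
L_t&=\operatorname{conv}\Big(\{(a_j,b_j,e_j):j\in\mathcal J_t\}\cup\{(\rho_t(v),0,p):(v,p)\in K_{t+1}\}\Big),\\
K_t&=\{(\beta+\sigma_t(w-\beta),\,p):(w,\beta,p)\in L_t\}.
\end{aligned}\tag{2}
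$$
We call $(v,p)\in K_t$ a *certificate*. The vector $p$ is a probability distribution on the targets of periods $t$ and later. The vector $v\in[-1,1]^{\mathcal I}$ vanishes on slots that closed before $t$.

A certificate describes an auditor who decides gradually, and at random, which target to check. The number $v_i$ is the cost of slot $i$ to a planner who watches those decisions unfold.

For a vector $G$ of ceilings and fractional $y\preceq_t x$, put
$$
\begin{aligned}
F_t(y;G)&=\max_{(v,p)\in K_{t+1}}\{\rho_t(v)\cdot y-p\cdot G\},\\
W_t(x,y;G)&=\max\Big\{F_t(y;G),\ \max_{j\in\mathcal J_t}\big(a_j\cdot y+b_j\cdot(x-y)-G_j\big)\Big\},
\end{aligned}
$$
with $F_T=-\infty$. Equivalently, $W_t$ is the maximum of $w\cdot y+\beta\cdot(x-y)-p\cdot G$ over $L_t$. The minimax theorem, followed by minimization in each coordinate, gives
$$V_t(x;G):=\min_{y\preceq_t x}W_t(x,y;G)=\max_{(v,p)\in K_t}\{v\cdot x-p\cdot G\},\tag{3}$$
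$$\Phi_t(x;G):=\min_{y\preceq_t u\preceq_t x}W_t(u,y;G)=\max_{(v,p)\in K_t}\{\sigma_t(v)\cdot x-p\cdot G\}.\tag{4}$$
In (4) the planner may first reduce $x$ to $u$ without any target recording the removals. All these functions are nonincreasing in $G$. Write $V=V_1(\mathbf 1;g)$.

**Proposition 1 (Weak Duality).** $V\le\mathrm{OPT}_k$.

*Proof.* Fix a policy. Let $\mathcal F_t$ and $\mathcal F_t^+$ be the histories just before and just after the decision in period $t$. We show by backward induction that
$$\sum_jp_jC_k[z_j\mid\mathcal F_t]\ge v\cdot x^t\qquad\text{for all }(v,p)\in K_t.\tag{5}$$
The statement is vacuous at $T+1$. For the induction step, consider the inequality
$$\sum_jp_jC_k[z_j\mid\mathcal F_t^+]\ge w\cdot y^t+\beta\cdot(x^t-y^t).$$
It is an equality at the generators $(a_j,b_j,e_j)$ of $L_t$. At a generator $(\rho_t(v),0,p)$, the tower property, convexity and the induction hypothesis bound its left side below by $C_k[v\cdot x^{t+1}\mid\mathcal F_t^+]$. This equals $\rho_t(v)\cdot y^t$ by (1). By linearity, the inequality holds on all of $L_t$.

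Its right side is at least $(\beta+\sigma_t(w-\beta))\cdot x^t$. Another use of the tower property and convexity gives (5). Take $t=1$ and subtract $p\cdot g$. □

### Pipeline Contraction

The set $K_1$ results from $T$ rounds of convexification and nonlinear maps, and we never compute it. What matters is that random noise correlates with it hardly more than with the original targets.

**Lemma 1 (Contraction Principle).** *Let $\xi$ have independent, symmetric, bounded coordinates. For any contraction $\varphi$ and nonempty bounded set $A\subset\mathbb R^{\mathcal I}\times\mathbb R$,*
$$\mathbb E\sup_{(v,s)\in A}(\xi\cdot\varphi(v)+s)_+\le\mathbb E\sup_{(v,s)\in A}(\xi\cdot v+s)_+ .$$

*Proof.* We recall the standard argument. Adjoin $(0,0)$ to $A$ and drop the positive parts. Condition on $|\xi_i|=\alpha$ and on the other coordinates, absorbing their terms into $s$. The conditional expectation is
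$$\tfrac12\sup_{(v,s),(v',s')}\{\alpha(\varphi_i(v_i)-\varphi_i(v_i'))+s+s'\}.$$
Bound the difference by $|v_i-v_i'|$. The absolute value can then be dropped, because the two points can be interchanged. This replaces $\varphi_i$ by the identity. Repeat for each $i$. □

**Theorem 2 (Pipeline Contraction).** *Let $\xi$ and $\varphi$ be as in Lemma 1, and let $\theta\in\mathbb R^J$. For every $t\in[T]$,*
$$
\mathbb E\max_{(v,p)\in K_t}(\xi\cdot\varphi(v)-2p\cdot\theta)_+
\le\sum_{r\ge t}\sum_{j\in\mathcal J_r}\Big[\mathbb E(\xi\cdot b_j-\theta_j)_++\mathbb E(\xi\cdot(a_j-b_j)-\theta_j)_+\Big].
$$

*Proof.* By Lemma 1 we may take $\varphi$ to be the identity. Call the left side $R_t$, and set $R_{T+1}=0$. Every $(w,\beta,p)\in L_t$ satisfies $\beta=\sum_{j\in\mathcal J_t}p_jb_j$, so
$$\xi\cdot\beta\le\sum_{j\in\mathcal J_t}p_j\theta_j+\sum_{j\in\mathcal J_t}(\xi\cdot b_j-\theta_j)_+ .$$
Put $s(p)=\sum_{j\in\mathcal J_t}p_j\theta_j-2p\cdot\theta$. Using (2), and then Lemma 1 to remove $\sigma_t$, we obtain
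$$R_t\le\sum_{j\in\mathcal J_t}\mathbb E(\xi\cdot b_j-\theta_j)_++\mathbb E\max_{L_t}\big(\xi\cdot(w-\beta)+s(p)\big)_+ .$$
The last maximum is of a convex function, so it is attained at a generator. The generator $(a_j,b_j,e_j)$ gives $(\xi\cdot(a_j-b_j)-\theta_j)_+$. The remaining generators give
$$\max_{(v,p)\in K_{t+1}}(\xi\cdot\rho_t(v)-2p\cdot\theta)_+,$$
whose expectation is at most $R_{t+1}$ by Lemma 1. Bound the maximum of these nonnegative terms by their sum and iterate. □

This is where pipelines are essential. A surviving employee has only one possible next state, so attrition and retention decisions both act on a single number per slot.

### Attaining the Dual Bound

**Theorem 3 (Approximate Strong Duality).** *At every level $k\ge0$, an instance of width $n$ has a deterministic policy with*
$$C_k\big[\max_j(z_j-g_j)\big]\le V+46\,n^{3/4}(\log J)^{1/4}.$$

*Proof.* See Appendix A. □

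The left side measures the worst violation over all targets and periods together, so it is at least the shortfall.

The difficulty is that rounding a fractional decision in every period would accumulate error. The policy in the proof keeps every slot until a substantial batch should be removed. Each slot can be removed only once, so every window contains few such batches. Theorem 2 controls both the rounding of a batch and all the attrition between two batches.

### 3.1. Solving the Model

The policy of Theorem 3 serves only as a benchmark. The algorithm itself has one parameter, a positive integer $m$.

1. Assign each slot independently and uniformly to one of $m$ teams.
2. Give each team $S$ the ceilings $g/m$. Let $z_j^S$ be its contribution to $z_j$.
3. For each team, use dynamic programming to minimize $\sum_j\mathbb E\exp((z_j^S-g_j/m)/k)$. If $k=0$, minimize the worst-case value of $\max_j(z_j^S-g_j/m)$.

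The teams then operate without communicating.

**Theorem 4 (Small Teams Suffice).** *If $n=N/m\ge\log J$, this policy satisfies*
$$
\mathbb E_{\rm teams}\,C_k\big[\max_j(z_j-g_j)\big]\le\mathrm{OPT}_k+N\left[123\Big(\frac{\log J}{n}\Big)^{1/4}+\frac{k\log J}{n}\right],
$$
*where $C_k$ is evaluated for the realized partition. The expected number of arithmetic operations is $e^{3n}$ times a polynomial in the input length.*

*Proof.* Write $\ell=\log J$. The recursion (2) commutes with restriction to a subset of slots. The dual value of team $S$ is therefore
$$V^S=\max_{(v,p)\in K_1}\{\mathbf 1_S\cdot v-p\cdot g/m\}\le \frac Vm+\max_{(v,p)\in K_1}(\mathbf 1_S-\mathbf 1/m)\cdot v .$$
Let $S'$ be an independent copy of $S$, and put $\xi=\mathbf 1_S-\mathbf 1_{S'}$. By Jensen's inequality, the last maximum has expectation at most $\mathbb E\max_{K_1}\xi\cdot v$.

Suppose that $d$ has at most $N$ nonzero entries, all in $[-2,2]$. We have $\mathbb P(\xi_i\ne0)\le2/m$, and $\cosh s-1\le s^2$ for $|s|\le1$. Hence $\mathbb Ee^{\lambda\xi\cdot d}\le e^{8n\lambda^2}$ for $0<\lambda\le1/2$. Taking $\lambda=\frac12\sqrt{\ell/n}$ and using $s_+\le e^{\lambda s}/\lambda$ gives
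$$\mathbb E(\xi\cdot d-8\sqrt{n\ell})_+\le2\sqrt{n/\ell}\,J^{-2}.$$
Theorem 2, with every $\theta_j=8\sqrt{n\ell}$, now yields
$$\mathbb EV^S\le V/m+18\sqrt{n\ell}.\tag{6}$$

Let $N_S$ be the team's width, measured with the same $M$. It is the maximum of at most $T$ binomial variables, each with mean at most $n$. Thus
$$\mathbb E\,\alpha^{N_S}\le Te^{(\alpha-1)n}\qquad(\alpha\ge1).\tag{7}$$
With $\alpha=2$, Jensen's inequality gives $\mathbb EN_S\le(n+\ell)/\log2\le3n$.

A sum of $J$ exponentials lies between its largest term and $J$ times that term. Comparing Step 3 with the policy of Theorem 3 therefore gives
$$C_k\big[\max_j(z_j^S-g_j/m)\big]\le V^S+46N_S^{3/4}\ell^{1/4}+k\ell .$$
The worst total violation is at most the sum of the teams' worst violations. These are independent given the partition, so their certainty equivalents add. Take expectations and apply (6), Jensen's inequality and Proposition 1. The bound follows because $\ell\le n$ and $18+46\cdot3^{3/4}<123$.

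A team's dynamic program needs only the status of its open slots. In each period there are at most $4^{N_S}$ triples of state, decision and outcome. Apply (7) with $\alpha=4$. □

*Proof of Theorem 1.* We first bound the risk level. Given any policy, let each slot follow the decisions prescribed for it in its own independent simulation of all other slots and of the planner's randomization. This preserves every $\mathbb Ez_j$ and makes the slots independent. Hoeffding's lemma then gives
$$\mathrm{OPT}_\kappa\le\mathrm{OPT}_k+\frac N{2\kappa}\qquad(k\ge0,\ \kappa>0).\tag{8}$$
Work at level $\kappa=\min\{k,2/\varepsilon\}$. This costs at most $\varepsilon N/4$, and any guarantee at level $\kappa$ also holds at level $k$. Put $n_0=\lceil(1000/\varepsilon)^4\log J\rceil$.

Suppose that $N\ge n_0$. Take $m=\lfloor N/n_0\rfloor$, so that $n_0\le n<2n_0$. The excess over $\mathrm{OPT}_\kappa$ in Theorem 4 is nonnegative and has mean at most $\varepsilon N/8$. By Markov's inequality it is at most $\varepsilon N/2$ with probability at least $3/4$. The remaining $\varepsilon N/4$ covers numerical error. Polynomial precision suffices, because the recursion for $\kappa$ times the logarithm of the value is nonexpansive.

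Suppose that $N<n_0$. The whole problem then has $J^{O(\varepsilon^{-4})}$ states and decisions per period. If $\kappa\log J\le\varepsilon/4$, Step 3 with a single team has shortfall at most $\mathrm{OPT}_\kappa+\kappa\log J$.

Otherwise, minimize $\max_j\mathbb Ee^{(z_j-g_j)/\kappa}$ by linear programming over state–decision frequencies (Altman 1999). Shift the ceilings so that the smallest is zero, and discard those above $2N$, which cannot attain the maximum. The exponential coefficients then lie in $[e^{-3N/\kappa},e^{N/\kappa}]$, with $1/\kappa<4\varepsilon^{-1}\log J$. Polynomial precision again suffices. □

*Proof of Corollary 1.* At a given level, run Theorem 1 repeatedly with accuracy $\varepsilon/4$. Evaluate each resulting shortfall to within $\varepsilon N/8$ by backward recursion, one team at a time. Accept the level if some computed shortfall is at most $7\varepsilon N/8$. An accepted level comes with a policy of shortfall at most $\varepsilon N$.

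Every level with $\mathrm{OPT}_k\le\varepsilon N/2$ is accepted, except with probability exponentially small in the number of repetitions. This includes all $k>k^*$ and, by (8), the level $1/\varepsilon$. Bisect $[0,1/\varepsilon]$ to length $\Delta$, keeping the upper end accepted. The lower end is zero or rejected, so it is at most $k^*$. □

## 4. Limits of Decentralization and Computation

Both constructions below have two periods. Incumbents stay with probability $1/2$ between the periods, and recruits are hired in the second. A first-period target sets a ceiling of zero on the number $z_0$ of incumbents removed. Constant terms in other targets are absorbed into their ceilings.

We use one consequence of convexity and Jensen's inequality. If $Z$ is a convex combination of the variables $z_j-g_j$ and $E$ is an event of positive probability, then
$$\max_j(C_k[z_j]-g_j)\ge C_k[Z]\ge\mathbb E[Z\mid E]+k\log\mathbb P(E).\tag{9}$$

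### The Size of a Team

**Proposition 2.** *For every even $d\ge8$ there is an instance with $J=2^d+1$, $N=2^{d+1}$ and $k^*=0$ that has the following property. Suppose that each hiring decision depends only on the planner's randomization and on the resignations in a predetermined set of at most $d-8$ incumbents. Then the shortfall is at least $N/64$ at every level $k\le1/50$.*

This applies to fixed intakes, and to separately managed teams of at most $d-8$ slots, however the teams and their ceilings are chosen.

*Proof.* Put $D=2^d$. Index the incumbents, the hiring slots and the second-period targets by three copies of $\mathbb F_2^d$. Let
$$\chi_j(i)=(-1)^{i\cdot j},\qquad f(j)=(-1)^{j_1j_2+\dots+j_{d-1}j_d}.$$
Every Fourier coefficient of $f$ has modulus $D^{-1/2}$ (Rothaus 1976). Encode survival by $X_i\in\{\pm1\}$ and hiring by $Y_i\in\{\pm1\}$. Target $j$ has ceiling $3D/8$ and
$$z_j=\tfrac12\sum_i\chi_j(i)X_i+\tfrac12f(j)\sum_i\chi_j(i)Y_i .$$

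By Parseval's identity, the first term exceeds $3D/8$ for at most one $j$. Remove nobody, let $j^*$ maximize that term, and choose $Y=-f(j^*)\chi_{j^*}$. This subtracts $D/2$ from target $j^*$ and contributes zero to the others. Hence $k^*=0$.

Now take a restricted policy. Let $E_j$ be the event that $2B_i^1-1=\chi_j(i)$ for all incumbents. It has probability $2^{-D}$. On $E_j$, the first term of $z_j$ plus $z_0$ is at least $D/2$.

The function $\psi_i(j)=\mathbb E[Y_i\mid E_j]$ is bounded by one and depends on at most $d-8$ linear forms in $j$. It therefore has at most $2^{d-8}$ nonzero Fourier coefficients, whose absolute values sum to at most $2^{(d-8)/2}$. It follows that
$$\Big|\frac1D\sum_jf(j)\chi_j(i)\psi_i(j)\Big|\le\frac1{16}.$$
So for some $j$, the second term of $z_j$ has mean at least $-D/32$ given $E_j$. Apply (9) to $Z=(z_j-3D/8+z_0)/2$. The shortfall is at least
$$3D/64-kD\log2\ge D/32=N/64.\qquad\square$$

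### The Cost of Accuracy

**Proposition 3.** *Even with two periods, deciding whether $k^*=0$ is coNP-hard. Under the exponential time hypothesis, no algorithm estimates $\mathrm{OPT}_k$ to within $\varepsilon N$ in time $f(\varepsilon)\,(\text{input length})^{o(\varepsilon^{-1/4})}$, for any computable $f$. The same holds for randomized algorithms under the randomized hypothesis.*

*Proof.* Take a graph whose vertices form $r\ge3$ classes of size at most $D$, where $D\ge4$ is a power of two. Deciding whether it has a clique meeting every class is NP-hard. Under the hypothesis, this cannot be done in time $f(r)D^{o(r)}$ (Chen et al. 2006).

Label the vertices of each class by distinct Hadamard codewords in $\{0,1\}^D$. Distinct codewords are at distance $D/2$. Give each class $D$ incumbents, and give each of the $R=\binom r2$ pairs of classes $2D$ hiring slots. Then $N=r^2D$.

For a vertex $\nu$, let $A_\nu$ count the positions at which its codeword agrees with the survival vector of its class. For each edge $\nu\nu'$ between classes, impose the target that $A_\nu+A_{\nu'}$ be at most the number hired for that pair. Also set a ceiling of $2DR-D/4$ on total hiring.

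Suppose that there is no clique. Remove nobody, and hire for each pair the smallest number that meets its edge targets. If every pair needed more than $2D-D/4$, each survival vector would be at distance less than $D/4$ from a unique codeword. The corresponding vertices would form a clique. So all targets are met with certainty, and $k^*=0$.

Suppose that there is a clique. Add the violations of its $R$ edge targets, the violation of the hiring ceiling, and $(r-1)z_0$. The hires cancel. With probability $2^{-rD}$ the retention variables spell the clique's codewords, and the sum is then at least $D/4$. The weights total $R+r\le r^2$. At $k=1/(8r^3)$, inequality (9) gives
$$\mathrm{OPT}_k\ge\frac D{4r^2}-krD\log2\ge\frac N{8r^4}.$$
Thus $k^*>0$, and accuracy $\varepsilon=1/(20r^4)$ distinguishes the two cases. □

## 5. Conclusions

The relay functions that make fixed manpower plans tractable also control the complexity of the fully adaptive problem. With independent resignations and bounded intake, teams of logarithmic size come within $\varepsilon N$ of the best centrally managed policy. Such teams are small enough to be optimized in polynomial time.

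Two questions remain. The best exponent of the running time lies between the orders $\varepsilon^{-1/4}$ and $\varepsilon^{-4}$, assuming the randomized exponential time hypothesis. Also, our error counts potential recruits as well as actual employees. We do not know whether it can be made proportional to headcount alone when intake is unrestricted.

## A. Proof of Approximate Strong Duality

Throughout this appendix the instance has width $n$. Put
$$c=8\sqrt{n\log J},\qquad\delta=2\sqrt{cn},\qquad\gamma=\sqrt n\,J^{-7}.$$
We prove Theorem 3 with error $16\sqrt{cn}$, which is at most $46n^{3/4}(\log J)^{1/4}$.

Passing a single target through (2) shows that $V\ge-n-g_j$. Every policy therefore has $z_j-g_j\le V+2n$. This settles the case $c\ge n$. From now on $c<n$, so $\delta\ge2c$.

Let $h^t\in\mathbb R^J$ equal $2c$ on the targets of periods $t,\dots,t+M-1$ and zero elsewhere. We pay for an error made in period $t$ by adding $h^t$ to the ceilings. Distant targets are unaffected.

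### A.1. Two Perturbation Bounds

**Lemma 2.** *Let $\eta$ be supported on $O_t$. Suppose that its coordinates lie in $[-1,1]$ and form a martingale difference sequence in some fixed order. For every $t\le t'\le T$ and every contraction $\varphi$,*
$$\mathbb E\max_{(v,p)\in K_{t'}}(\eta\cdot\varphi(v)-p\cdot h^t)_+\le\gamma .$$

*Proof.* The integrand is convex in $\eta$. Among mean-zero laws on $[-1,1]$, a uniform sign maximizes the expectation of every convex function. Working backward through the coordinates, we may therefore replace $\eta$ by independent signs $\xi$ on $O_t$.

Apply Theorem 2 with $\theta=h^t/2$. Targets after period $t+M-1$ involve no slot of $O_t$ and contribute zero. Each other term has the form $\mathbb E(\xi\cdot d-c)_+$ with $|d_i|\le2$. By Hoeffding's inequality it is at most
$$\int_c^\infty e^{-s^2/(8n)}ds\le\frac{4n}{c}J^{-8}\le\tfrac12\sqrt n\,J^{-8}.$$
There are at most $2J$ such terms. □

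Define the *excess* $\mathcal E[Z]=C_k[Z_+]$. It satisfies
$$\mathcal E[\max\{Z,Z'\}]\le\mathcal E[Z]+\mathcal E[Z'].\tag{10}$$
For $k>0$, this follows from $\max\{s,s'\}\le s+s'-1\le ss'$ for $s,s'\ge1$. Use the first inequality inside the expectation and the second outside it. The case $k=0$ is immediate.

If $Z'$ is $\mathcal F$-measurable, then $Z_+\le Z'_++(Z-Z')_+$ and the tower property give
$$\mathcal E[Z-Z'\mid\mathcal F]\le\gamma\ \text{ a.s.}\quad\Longrightarrow\quad\mathcal E[Z]\le\mathcal E[Z']+\gamma.\tag{11}$$

**Lemma 3.** *Let $B_i\sim\mathrm{Bernoulli}(q_i)$ be independent, with $q_i=1$ for slots that open after period $t$. Put $\rho_i(\alpha)=C_k[\alpha B_i]$. Let $y\in[0,1]^{\mathcal I}$, let $\varphi$ be a contraction, and suppose that*
$$A\ge\max_{(v,p)\in K_t}\{\rho(\varphi(v))\cdot y-p\cdot G\}.$$
*Then*
$$\mathcal E\Big[\max_{(v,p)\in K_t}\{\varphi(v)\cdot(y\odot B)-p\cdot(G+h^t)\}-A\Big]\le\gamma .$$

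*Proof.* If $k=0$, then $\alpha B_i\le\rho_i(\alpha)$ almost surely, and the excess is zero.

Let $k>0$, and let $f(B)$ be the positive part of the bracketed expression. Let $\mathbb Q$ have density proportional to $e^{f/k}$. Order the slots and put $\pi_i=\mathbb Q(B_i=1\mid B_1,\dots,B_{i-1})$. The chain rule for relative entropy gives
$$C_k[f]=\mathbb E_{\mathbb Q}\Big[f-k\sum_i\mathrm{kl}(\pi_i,q_i)\Big],$$
where $\mathrm{kl}$ is the Bernoulli relative entropy. The Gibbs variational inequality and convexity of $\rho_i$ give
$$\alpha y_i\pi_i-k\,\mathrm{kl}(\pi_i,q_i)\le\rho_i(\alpha y_i)\le y_i\rho_i(\alpha).$$
Set $\eta=y\odot(B-\pi)$. Using the hypothesis on $A$ and $\mathrm{kl}\ge0$, we obtain
$$f-k\sum_i\mathrm{kl}(\pi_i,q_i)\le\max_{(v,p)\in K_t}(\eta\cdot\varphi(v)-p\cdot h^t)_+ .$$
Slots that open after $t$ have $\eta_i=0$, and slots that closed before $t$ have $\varphi(v)_i=0$. So we may restrict $\eta$ to $O_t$. Its coordinates are martingale differences under $\mathbb Q$, and Lemma 2 applies. □

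### A.2. The Policy

The policy maintains working ceilings $G$, initially $g$. In period $t$, at state $x$, define
$$\Phi^t=\Phi_t(x;G+h^t),\qquad\Psi^t=\min\{V_t(u;G+2h^t):u\preceq_tx,\ \|x-u\|\le\delta\},$$
and put $\Lambda^t=\max\{\Phi^t,\Psi^t\}$. Let $(u^\circ,y^\circ)$ attain $\Phi^t$ in (4). All ties are broken by fixed rules.

If $\|x-y^\circ\|<\delta$, the period is *quiet*. The policy chooses $y^t=x$ and leaves $G$ unchanged.

Otherwise the period is a *review*. In this case there are $\bar y\preceq_tu\preceq_tx$ such that
$$\|x-u\|\le\delta\le\|x-\bar y\|,\qquad W_t(u,\bar y;G+2h^t)\le\Lambda^t.\tag{12}$$
To see this, start from a pair $(u,\bar y)$ attaining $\Psi^t$. If $\|x-\bar y\|<\delta$, move along the segment toward $(u^\circ,y^\circ)$ until equality holds. At that point $\|x-u\|\le\|x-\bar y\|=\delta$, and convexity of $W_t$ gives (12).

Round the coordinates of $\bar y$ independently and without bias to a binary $y\preceq_tx$. With positive probability,
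$$
\begin{gathered}
F_t(y;G+3h^t)\le\Lambda^t+2\gamma,\\
\|x-y\|\ge\delta-c\ge\delta/2,\qquad(a_j-b_j)\cdot(y-\bar y)\le c\quad(j\in\mathcal J_t).
\end{gathered}\tag{13}
$$
The first line is vacuous for $t=T$. For $t<T$ it holds with probability at least $1/2$, by (12), Lemma 2 with $t'=t+1$ and $\varphi=\rho_t$, and Markov's inequality. The second line fails with probability at most $(J+1)J^{-8}<1/2$, by Hoeffding's inequality.

The policy takes a vector satisfying (13) as $y^t$ and replaces $G$ by $G+3h^t$.

### A.3. Bounding the Violations

Each review removes at least $\delta/2$ open slots. Any $M$ consecutive periods therefore contain at most $2n/\delta$ reviews. Each review raises the ceilings of $M$ periods by $6c$, so at all times
$$G_j\le g_j+12cn/\delta .$$

Let $j\in\mathcal J_t$, and let $G$ be the ceilings at the start of period $t$. In a quiet period,
$$z_j=a_j\cdot x\le a_j\cdot y^\circ+b_j\cdot(u^\circ-y^\circ)+2\delta\le\Lambda^t+G_j+2c+2\delta .$$
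In a review, (12) and (13) give
$$
\begin{aligned}
z_j&=a_j\cdot\bar y+b_j\cdot(u-\bar y)+b_j\cdot(x-u)+(a_j-b_j)\cdot(y^t-\bar y)\\
&\le\Lambda^t+G_j+5c+\delta .
\end{aligned}
$$
Hence on every sample path,
$$\max_j(z_j-g_j)\le\max_t\Lambda^t+\frac{12cn}\delta+2\delta+5c\le\max_t\Lambda^t+15\sqrt{cn}.\tag{14}$$

### A.4. Attrition between Reviews

It remains to bound $C_k[\max_t\Lambda^t]$. Treat period $0$ as a review, with $y^0=B^0=\mathbf 1$ and $\rho_0$ the identity. The *epoch* following a review at $s<T$ runs from $s+1$ through the next review, or through $T$ if there is none.

Condition on the history through the decision at $s$. Let $G$ be the updated ceilings, and put $A=F_s(y^s;G)$. We claim that
$$\mathcal E\Big[\max_{t\text{ in the epoch}}\Lambda^t-A\Big]\le3T\gamma.\tag{15}$$
For every $t>s$, define $X^t=y^s\odot B^s\odot\dots\odot B^{t-1}$. This is the actual state throughout the epoch.

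**The terms $\Phi^t$.** By (1) and the tower property, the product $B^s\odot\dots\odot B^{t-1}$ has relay map $\rho_s\circ\dots\circ\rho_{t-1}$.

Given $(v,p)\in K_t$, set $v^t=v$ and $\omega^t=\sigma_t(v)$. Going backward, put
$$v^r=\sigma_r(\rho_r(v^{r+1}))\quad(s<r<t),\qquad\omega^r=\rho_r(\omega^{r+1})\quad(s\le r<t).$$
Then $(v^r,p)\in K_r$ by (2). A slot open at $r\le t$ is either open at $t$ or closed before $t$. In both cases $\omega_i^t\le0$, and so $\omega_i^r\le0$. Thus $\sigma_r(\omega^r)=\omega^r$. Monotonicity and backward induction give $v^r\ge\omega^r$ for $s<r\le t$. Therefore
$$\omega^s\cdot y^s-p\cdot G\le\rho_s(v^{s+1})\cdot y^s-p\cdot G\le A .$$
This is the hypothesis of Lemma 3 with $\varphi=\sigma_t$. By (4),
$$\mathcal E[\Phi_t(X^t;G+h^t)-A]\le\gamma\qquad\text{for every }t>s.\tag{16}$$

**The terms $\Psi^t$.** For $t=s+1$ we have $\Psi^t\le V_t(X^t;G+h^t)$. Lemma 3, with $\varphi$ the identity, gives $\mathcal E[\Psi^t-A]\le\gamma$.

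Let $t>s+1$. The event that $t$ belongs to the epoch is determined at the start of period $t-1$. Off this event, read $\Psi^t$ as $-\infty$. On it, period $t-1$ is quiet, and its minimizer $y^\circ$ satisfies
$$\|X^{t-1}-y^\circ\|<\delta,\qquad F_{t-1}(y^\circ;G+h^{t-1})\le\Phi^{t-1}.$$
The vector $y^\circ\odot B^{t-1}$ lies below $X^t$ and within distance $\delta$ of it. Reset its coordinates on closed slots to those of $X^t$. This leaves $V_t$ unchanged and makes the vector feasible in the definition of $\Psi^t$. Since $h^{t-1}\le h^t$ on the targets of periods $t$ and later,
$$\Psi^t\le V_t(y^\circ\odot B^{t-1};G+h^{t-1}+h^t).$$
Apply Lemma 3 conditionally on $\mathcal F_{t-1}$, with ceilings $G+h^{t-1}$. It gives
$$\mathcal E\big[\Psi^t-\Phi_{t-1}(X^{t-1};G+h^{t-1})\mid\mathcal F_{t-1}\big]\le\gamma .$$
By (11) and (16), $\mathcal E[\Psi^t-A]\le2\gamma$. Combining all these terms through (10) proves (15).

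**Summing over epochs.** Let $A_e$ be the value of $A$ in epoch $e$, and let $Z_e$ be the positive part of the bracketed expression in (15). We have $A_0=V$, and (13) gives $A_{e+1}\le A_e+Z_e+2\gamma$. There are at most $T$ epochs, so
$$\max_t\Lambda^t\le V+\sum_eZ_e+2T\gamma .$$
Successive conditioning at the reviews, together with (15), gives $C_k[\sum_eZ_e]\le3T^2\gamma$. Hence
$$C_k\big[\max_t\Lambda^t\big]\le V+5T^2\gamma\le V+\sqrt{cn}.$$
With (14), this proves Theorem 3. □
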